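# KL-regularization Alone Pays a Polynomial Price for Differential Privacy in Bandits and RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

An action sampled from a KL-regularized policy is differentially private without added noise, at a level that depends on the dataset (Zhang et al., 2025). We determine what this form of privacy costs when a prescribed level $\epsilon$ must hold on every dataset of size $n$. In offline linear contextual bandits that cover an optimal action, the best-tuned KL-regularized ridge policy has worst-case suboptimality $\Theta((\epsilon n)^{-1/4})$, whereas noise injection achieves $\Theta((\epsilon n)^{-1/2})$. No other reward-independent penalty or fixed regularizer improves the rate. The obstruction extends to every linear reward estimator. With one linear statistic of the rewards and arbitrary randomization afterwards, the optimal rate is $(\epsilon n)^{-1/3}$. A topological argument shows that a polynomial gap remains with as many as $d-3$ statistics in dimension $d$. In RLHF, regularized sampling from the maximum likelihood reward has the same worst-case rate as randomized response.

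## 1 Introduction

Policies for recommendation, treatment selection and language model alignment are learned from personal data. Differential privacy (DP) (Dwork et al., 2006) limits what their decisions reveal about one person. It is usually obtained by adding noise during training.

Many learning algorithms are already randomized. Zhang et al. (2025) observed that a KL-regularized policy is an exponential mechanism (McSherry and Talwar, 2007). They bounded the privacy loss of one sampled action in multi-armed bandits, linear contextual bandits and reinforcement learning from human feedback (RLHF). Their bounds depend on the dataset, and in the last two settings they involve its least covered direction. They suggested that this privacy need not cost performance and that methods which add noise perform worse. They also asked whether a different pessimism penalty could weaken the coverage requirement, and what other regularizers would give.

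Our goal is to find *the best guarantee that this approach can deliver*. We require $(\epsilon,\delta)$-DP on all datasets. We ask for good performance only when an optimal action is covered, with a coverage coefficient $C$. Every hyperparameter may be tuned to $n$, $C$, $\epsilon$ and $\delta$. The table gives the resulting rates for two actions, fixed dimension and large $\epsilon n$, whenever they are below one.

| Setting | Mechanisms | Best worst-case suboptimality |
|---|---|---|
| Linear bandits | Ridge with any penalty and regularizer | $\Theta\big((C^{3/2}/\epsilon n)^{1/4}\big)$ |
| Linear bandits | Any randomization of one linear statistic | $\Theta\big((C^{3/2}/\epsilon n)^{1/3}\big)$ |
| Linear bandits | All (noise injection is optimal) | $\Theta\big((C/\epsilon n)^{1/2}\big)$ |
| RLHF | Maximum likelihood with any penalty and regularizer | $\Theta\big((C/\epsilon^2 n)^{1/2}\big)$ |
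| RLHF | Noise injection | $O\big((C/\epsilon n)^{1/2}\big)$ |

Our contributions are the following.

- We find the exact rate of the linear bandit algorithm of Zhang et al. and show that no reward-independent penalty or fixed regularizer improves it. We also show that their pure DP bound is tight except for a factor $\sqrt d$, which can be removed.
- We prove a lower bound for all mechanisms that read the rewards through $m\le d-3$ linear statistics, even if the statistics and the subsequent randomization depend arbitrarily on the logged contexts and actions. Suboptimality $\alpha$ requires $n\gtrsim\epsilon^{-1}\alpha^{-3+(m-1)/(d-3)}$ samples, while $d$ statistics need only $n\asymp\epsilon^{-1}\alpha^{-2}$.
- In RLHF, we show that the intrinsic privacy of a single response gives the same rate as randomized response, which publishes the whole policy and needs no trusted curator.

## 2 Related works

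**Privacy through intrinsic randomness.** Random projections (Blocki et al., 2012), posterior sampling (Wang et al., 2015) and Thompson sampling (Ou et al., 2024) are private under suitable conditions. Zhang et al. (2025) is the closest work to ours. It proves upper bounds on the privacy loss at a given dataset, which our results do not contradict. Foulds et al. (2016) showed that private posterior sampling loses a constant factor of asymptotic efficiency against perturbing sufficient statistics. Wang (2017) studied per-instance privacy for ridge regression, and our upper bounds use the same leave-one-out calculation. Our separations are polynomial and apply to entire classes of mechanisms.

**Private regression and decision-making.** Perturbing sufficient statistics is standard in regression (Wang, 2018), linear bandits (Shariff and Sheffet, 2018) and offline RL (Qiao and Wang, 2023). Our noise injection benchmark is a routine instance of it. Lower bounds over all private mechanisms are known for linear regression (Chen et al., 2025) and preference learning (Chowdhury et al., 2024; Wu et al., 2025; Cho and Sun, 2026). Such bounds cannot separate intrinsic from injected randomness. Releasing one action is a form of private prediction (Dwork and Feldman, 2018), which van der Maaten and Hannun (2020) compared empirically with private training.

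**Linear estimators and lower bound techniques.** Without privacy, affine estimators of a linear functional are minimax up to a constant in Gaussian models with convex parameter sets (Donoho, 1994). Theorem 2 shows that computing such an estimator and then randomizing it is polynomially suboptimal under DP. The stable least squares estimator of Brown et al. (2024) filters residuals, so it lies outside this class. Group privacy and volume arguments go back to Hardt and Talwar (2010). Fixed-point arguments have been used for lower bounds on replicable learning (Chase et al., 2023; Dixon et al., 2023).

## 3 Preliminaries and Problem Formulation

We write $\|v\|_G=\sqrt{v^TGv}$, and $G^+$ for the pseudoinverse. Throughout, $0<\epsilon\le1$ and $C_0\le C\le n$, where $C_0$ is a sufficiently large absolute constant. We put
$$\gamma=\sqrt{C/n},\qquad \tau=\frac{C^{3/2}}{\epsilon n}.$$
Features satisfy $\|\phi(x,a)\|\le1$. The true reward is $r^*(x,a)=\theta^{*T}\phi(x,a)$, with $\theta^*$ in the ball $\Theta\subset\mathbb R^d$ of radius 2. For a reference policy $\pi_0$, let $\Lambda=1+\sup_{x,a}\log(1/\pi_0(a|x))$.

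### 3.1 Linear contextual bandits with KL-regularization

A dataset $D=((x_i,a_i,r_i))_{i\le n}$ consists of a *design* $X=((x_i,a_i))_{i\le n}$ and a reward vector $r\in[0,1]^n$. With $\phi_i=\phi(x_i,a_i)$ and $\lambda>0$, define
$$G=\sum_i\phi_i\phi_i^T,\qquad \Sigma=\lambda I+G,\qquad b=\sum_ir_i\phi_i.$$
The ridge estimate is $\bar r(x,a)=b^T\Sigma^{-1}\phi(x,a)$, and the elliptical penalty is $\Gamma(x,a)=\|\phi(x,a)\|_{\Sigma^{-1}}$. Zhang et al. release one sample from
$$\widetilde\pi(a|x)\propto\pi_0(a|x)\exp\big((\bar r(x,a)-\beta_0\Gamma(x,a))/\eta\big).\tag{1}$$

We study two larger classes.

**Definition 1.** With two actions, a *penalized ridge rule* chooses action 1 with probability
$$F_x\big(\bar r(x,1)-\bar r(x,2)-P(x,X)\big).$$
The function $P$ is arbitrary. The parameter $\lambda$ and the nondecreasing function $F_x:\mathbb R\to[0,1]$ do not depend on the data.

Policy (1) has this form with a logistic $F_x$. Any other fixed regularizer $\Omega_x$ also gives this form, because the maximizer of $pg-\Omega_x(p)$ over $p\in[0,1]$ is nondecreasing in $g$.

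**Definition 2.** A mechanism is *$m$-linear* if there are matrices $W(x,X)\in\mathbb R^{m\times n}$ such that its output law at context $x$ depends on $D$ only through $X$ and $W(x,X)r$.

With two actions, penalized ridge rules and Gaussian Thompson sampling are 1-linear. They stay so if ridge is replaced by weighted least squares and all weights and hyperparameters are computed from the design. Clipping the two reward estimates, or adding noise to them, gives a 2-linear mechanism.

### 3.2 RL from human feedback

Here the design lists prompts and pairs of responses, with feature differences $\psi_i=\phi(x_i,a_i^1)-\phi(x_i,a_i^2)$. We set $G=\sum_i\psi_i\psi_i^T$. The labels follow the Bradley–Terry model $\Pr[y_i=1]=\mathsf{sigmoid}(\theta^{*T}\psi_i)$. We write $r_{MLE}$ for the reward function of a maximum likelihood estimate over $\Theta$.

### 3.3 Differential privacy and performance

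Two datasets of size $n$ are neighbors if one record is replaced. A mechanism is $(\epsilon,\delta)$-DP if, for every query context $x$, all neighbors $D,D'$ and every set $S$ of actions, its output $A$ satisfies
$$\Pr_D[A\in S]\le e^\epsilon\Pr_{D'}[A\in S]+\delta.$$
For *label DP*, neighbors differ only in one label. Add–remove DP implies replacement DP up to constants, so our bandit lower bounds also apply to it.

An *instance* consists of a fixed design, a query $x$, a parameter $\theta^*\in\Theta$, and independent rewards or labels that follow the model. In bandits, $r^*$ takes values in $[0,1]$. Action $a$ is *covered* if
$$\phi(x,a)\phi(x,a)^T\preceq\gamma^2G.$$
For a multi-armed bandit, this says that $a$ was pulled at least $n/C$ times. In general it implies $\Gamma(x,a)\le\gamma$, which is the quantity that governs pessimistic algorithms (Jin et al., 2021). The worst-case suboptimality of a mechanism $\mathcal M$ is
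$$\mathrm{Sub}(\mathcal M)=\sup\ \mathbb E\big[\max_ar^*(x,a)-r^*(x,A)\big],$$
where the supremum is over instances in which an optimal action is covered. As in the experiments of Zhang et al., performance is the unregularized reward and $\eta$ is a tuning parameter.

Our bandit lower bounds use one environment $\mathcal E_d$ with two actions. A context is a pair $(z^1,z^2)$ of vectors in the unit ball of $\mathbb R^{d-1}$, and $\phi(x,a)=\frac12(1,z^a)$.

## 4 The price of privacy through KL-regularization

A mechanism that sees only a summary of the rewards cannot react to changes that preserve the summary. Alternating such changes with single replacements can carry a dataset much further than group privacy alone would allow.

Fix a mechanism and a query. A *chain* is a sequence of datasets in which each step either replaces one record or is *free*, meaning that it leaves the output law unchanged. Its *cost* is the number of replacements.

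**Lemma 1.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP with $\delta\le\epsilon e^{-\kappa}/(4\kappa)$. Suppose a chain of cost at most $\kappa/\epsilon$ joins $D$ to $D'$.*

1. *An action with probability at least $1/2$ on $D$ has probability at least $e^{-\kappa}/4$ on $D'$.*
2. *Suppose $D$ and $D'$ are the deterministic datasets of two instances with two actions. If their optimal actions are different and covered, and both reward gaps are at least $g$, then $\mathrm{Sub}(\mathcal M)\ge ge^{-\kappa}/4$.*

The proof is in Appendix A. We compare our lower bounds with the following benchmark, proved in Appendix E.

**Proposition 1.** *In linear contextual bandits, there is an $\epsilon$-DP mechanism that publishes an entire policy and has $\mathrm{Sub}=O(d\sqrt{C/(\epsilon n)})$. The same holds in RLHF under label DP, where randomized response gives $O(\sqrt{dC/(\epsilon^2n)})$. Conversely, there is an absolute $c>0$ such that for $d\ge2$, $\epsilon n\ge4$ and $\delta\le c\epsilon$, every $(\epsilon,\delta)$-DP mechanism in $\mathcal E_d$ has $\mathrm{Sub}\ge c\min\{1,\sqrt{C/(\epsilon n)}\}$.*

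### 4.1 Linear contextual bandits: penalties and regularizers

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $d\ge5$ and $\delta\le c\epsilon$, every $(\epsilon,\delta)$-DP penalized ridge rule in $\mathcal E_d$ has*
$$\mathrm{Sub}\ge c\min\{1,\tau^{1/4}\}.$$
*Conversely, let $\tau\le1$. In any linear contextual bandit of any dimension, policy (1) with $\lambda=\tau^{1/2}/\gamma^2$, $\beta_0=3\sqrt\lambda$ and $\eta=14\tau^{1/4}$ is $\epsilon$-DP and has $\mathrm{Sub}\le21\Lambda\tau^{1/4}$.*

**Proof outline.** Ridge shrinks different directions by different amounts, which forces suboptimality of order $\gamma\sqrt\lambda$. On the other hand, many short feature vectors can give one long feature vector an influence of order $\sqrt n/\lambda^{3/2}$. We insert the long vector, rearrange the rewards in a free step, and remove it. The design returns to where it started, so the penalty cancels, but the estimate has moved. Repeating this shows that $F_x$ stays away from 0 and 1 on an interval of length about $\sqrt n/(\epsilon\lambda^{3/2})$. Balancing the two errors gives $\tau^{1/4}$. The details are in Appendix B.

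The same construction determines the privacy level of (1).

**Corollary 1.** *Let $d\ge5$, $1\le\lambda\le n/48$ and $0\le\beta_0\le\sqrt n$, and let $\pi_0$ have full support. In $\mathcal E_d$, the smallest pure DP parameter of (1) is $\Theta(\sqrt n/(\eta\lambda^{3/2}))$, with absolute constants. The lower bound is attained at datasets with $\lambda_{\min}(\Sigma)\in[\lambda,2\lambda]$.*

For $\lambda\ge2$, Theorem 2 of Zhang et al. gives order $\sqrt{nd}/(\eta\lambda^{3/2})$ at these datasets. Removing $\sqrt d$ is therefore the only possible improvement in terms of these parameters.

### 4.2 Linear contextual bandits: arbitrary linear estimators

We now allow the estimator and the sampling rule to change as well. Let $\chi(v)=\min\{1,\max\{0,2-v\}\}$.

**Theorem 2.** *For every $d\ge4$ there is $c_d>0$ with the following property. If $1\le m\le d-3$, $\delta\le c_d\epsilon$ and $\epsilon n\ge1/c_d$, then every $(\epsilon,\delta)$-DP $m$-linear mechanism in $\mathcal E_d$ has*
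$$\mathrm{Sub}\ge c_d\min\Big\{1,\ \sqrt C\,(\epsilon n)^{-1/p}\Big\},\qquad p=3-\frac{m-1}{d-3}.$$
*Conversely, let $\tau\le1$. In any linear contextual bandit of any dimension, the policy*
$$\pi(a|x)\propto\pi_0(a|x)\exp\big(\chi(\Gamma(x,a)/\gamma)\,\bar r(x,a)/\eta\big)\tag{2}$$
*with $\lambda=\tau^{2/3}/\gamma^2$ and $\eta=24\tau^{1/3}$ is $\epsilon$-DP and has $\mathrm{Sub}\le34\Lambda\tau^{1/3}$.*

**Proof outline.** We build $q=d-2$ routes by which the data can identify the reward gap. Each route has many weak observations, which are useful only if a few bridge observations link them to the query. Distributing a fixed number of bridges among the routes gives a simplex of designs. We look for a cheap chain between two instances with opposite optimal actions. If none exists, convex separation assigns to each design a weight vector on the routes. This vector is small on routes without bridges, and it lies close to a subspace of dimension $m$. The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma shows that the interpolated vectors fill a simplex. The neighborhoods of the subspaces have too little volume to cover it. The details are in Appendix C.

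**The number of statistics.** With two actions, policy (2) is 1-linear, so the optimal rate for $m=1$ is $\Theta(\tau^{1/3})$. For every $m\le d-3$ we have $p>2$, which is a polynomial gap from Proposition 1. For fixed $m$, the exponent $1/p$ tends to $1/3$ as $d$ grows. The mechanism of Proposition 1 reads the rewards only through $b$, so it is $d$-linear. An optimal private choice between two actions thus needs between $d-2$ and $d$ linear statistics of the rewards.

**Comparison with multi-armed bandits.** In a multi-armed bandit, the arm estimates and the design determine $b$, so this obstruction is absent. In a contextual bandit, the estimates at one context may be far fewer than $d$. This gives a formal counterpart to the difference between the two settings that Zhang et al. illustrated numerically.

### 4.3 RLHF

Under label DP the design is public, so the sampling rule may depend on it freely.

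**Theorem 3.** *There is an absolute constant $c>0$ such that, for each $n$ and $C$, some RLHF problem with $d=2$ and two responses has the following property. Suppose a mechanism chooses response 1 with probability*
$$F_{x,X}\big(r_{MLE}(x,1)-r_{MLE}(x,2)\big),$$
*where each $F_{x,X}$ is nondecreasing. If it is $(\epsilon,\delta)$-label DP with $\delta\le c\epsilon$, then $\mathrm{Sub}\ge c\min\{1,\gamma/\epsilon\}$.*

*Conversely, in any RLHF problem, the KL-regularized policy for $r_{MLE}$ restricted to covered responses is $\epsilon$-label DP for some $\eta=O(\gamma/\epsilon)$. It has $\mathrm{Sub}=O(\gamma\sqrt d+\Lambda\gamma/\epsilon)$.*

The upper bound needs no condition on the smallest eigenvalue. The lower bound includes every label-independent penalty and regularizer. These rules need order $C/(\epsilon^2\alpha^2)$ comparisons to reach suboptimality $\alpha$, whereas noise injection needs $O(C/(\epsilon\alpha^2))$.

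**Proof outline.** A covered response can have a component of size $\gamma$ in a direction that appears in only three comparisons. One label then moves its estimated reward by order $\gamma$. The remaining labels can place this move anywhere in a fixed interval. Hence $F_{x,X}$ cannot resolve gaps below $\gamma/\epsilon$. The details are in Appendix D.

### 4.4 Extensions

**Privacy on covered designs only.** One might demand privacy only where the data are good. The lower bound of Theorem 2 still holds if the DP inequality is required only between neighbors whose designs cover *both* actions at the query, with coefficient $2C$. We verify this in Appendix C. The gap therefore persists when no action needs to be penalized.

**More actions.** Theorem 2 holds with any number of actions. Add copies of action 2 to $\mathcal E_d$ and merge them in the output, which preserves both privacy and $m$-linearity.

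## 5 Conclusion

The randomness of a KL-regularized policy provides privacy, but calibrating it to a fixed level costs polynomially more than adding noise. In linear bandits, much of this cost comes from compressing the rewards to a few linear scores before any randomization takes place. Our lower bounds are worst-case over fixed designs, and they do not cover general nonlinear estimators or reward-dependent penalties. We have not shown that the exponent in Theorem 2 is tight for $1<m\le d-3$. That question and the case of random designs remain open.

## A Proof of Lemma 1 and basic facts on $\mathcal E_d$

Let $p_0$ and $p_1$ be the probabilities of an action on $D$ and $D'$. Applying the DP inequality at each replacement gives
$$p_0\le e^\kappa(p_1+\kappa\delta/\epsilon)\le e^\kappa p_1+\tfrac14.$$
This proves part 1. For part 2, consider the action that is optimal for $D$. If its probability on $D$ is below $1/2$, the loss on $D$ is at least $g/2$. Otherwise part 1 gives loss at least $ge^{-\kappa}/4$ on $D'$. ∎

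**Datasets made of pairs.** For $\|z\|\le1$ and $|y|\le1$, the *pair* $[z,y]$ consists of two records with features $\frac12(1,\pm z)$ and rewards $\frac12(1\pm y)$. We describe a dataset by listing its pairs $[z_i,y_i]$. We pad it to size $n$ with records of feature $\frac12(1,0)$ and reward $\frac12$.

The dataset *fits* $\vartheta$ if $\|\vartheta\|\le1$ and $y_i=\vartheta^Tz_i$ for all $i$. It is then the deterministic dataset of the instance with $\theta^*=(1,\vartheta)$, whose mean rewards all lie in $[0,1]$.

The matrix $G$ is block diagonal, with lower block $\frac12\sum_iz_iz_i^T$. The lower block of $b$ is $\frac12\sum_iy_iz_i$. At the query $(z^1,z^2)$, the true and estimated gaps between actions 1 and 2 are therefore
$$\tfrac12(z^1-z^2)^T\vartheta\quad\text{and}\quad\tfrac12(z^1-z^2)^T\Big(2\lambda I+\sum_iz_iz_i^T\Big)^{-1}\sum_iy_iz_i.\tag{3}$$

We use the following test for coverage:
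$$z^a=\sum_ic_iz_i\ \text{ and }\ \sum_ic_i^2\le\gamma^2\quad\Longrightarrow\quad a\text{ is covered}.\tag{4}$$
To prove it, give the records of pair $i$ the coefficients $1/n\pm c_i/2$, and give each padding record $1/n$. This writes $\phi(x,a)$ as a combination of the logged features. The squared coefficients sum to $1/n+\frac12\sum_ic_i^2\le\gamma^2$. Cauchy–Schwarz gives $(v^T\phi(x,a))^2\le\gamma^2v^TGv$ for every $v$.

## B Proof of Theorem 1

Let $\alpha=\mathrm{Sub}$, $\mu=2\lambda$ and $N=\lfloor n/12\rfloor$. Then $N\ge n/24$ and $\gamma^2N\ge1$. For the lower bound we may assume $\alpha<1/42$.

**Bounding the ridge parameter.** Put $\ell=\min\{\mu,N\}/3$ and $t=\frac12\min\{1,\gamma\sqrt\ell\}$. Take $N$ pairs with $z=e_1$ and $N$ pairs with $z=\sqrt{\ell/N}\,e_2$. Use the query $z^1=-z^2=t(e_1+e_2)$. Both actions are covered by (4), since $t^2/N+t^2/\ell\le\gamma^2$.

Ridge shrinks the two coordinates by the factors $N/(N+\mu)$ and $\ell/(\ell+\mu)$. The ratio $\rho$ of the second factor to the first is at most $\ell(1/\mu+1/N)\le2/3$. Consider the datasets that fit $\vartheta=\pm\frac12(-\rho e_1+e_2)$. By (3), both have estimated gap zero, so they have the same output law. Their true gaps have opposite signs and size $t(1-\rho)/2\ge t/6$. Hence $\alpha\ge t/12$.

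If $\mu\ge N$ or $t=1/2$, this gives $\alpha\ge1/(24\sqrt3)>1/42$. We conclude that
$$\mu<N\quad\text{and}\quad\gamma\sqrt\mu\le42\alpha.\tag{5}$$

**Moving the estimate without changing the penalty.** From now on, use the query $z^1=(e_1+e_2)/2$, $z^2=(e_3+e_4)/2$. Let $\bar\mu=\max\{\mu,1\}$ and $s=\sqrt{\bar\mu/N}\le1$. Each action receives a block of $2N+1$ pairs. For action 1 we use two kinds of block.

- $\mathsf{Full}(u)$ has $N$ pairs $[e_1,u]$, $N$ pairs $[e_2,u]$ and one pair $[0,0]$.
- $\mathsf{Weak}(y_1,y_2,\sigma)$, for $\sigma\in\{0,1\}$, has $N$ pairs $[se_1,y_1]$, $N$ pairs $[se_2,y_2]$ and one pair $[\sigma e_2,0]$.

Blocks for action 2 use $e_3,e_4$ instead. The matrix in (3) is diagonal, so the two blocks contribute separately to the estimated gap, with opposite signs. A weak block contributes
$$L(y_1+y_2)-\sigma\Delta y_2,\tag{6}$$
where
$$L=\frac{\sqrt{N\bar\mu}}{4(\mu+\bar\mu)}\ge\frac18,\qquad\Delta=\frac{L}{\mu+\bar\mu+1}\ge\frac{\sqrt N}{24\bar\mu^{3/2}}.$$

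Let $g,g'\in[-L/2,L/2]$ with $|g-g'|\le\Delta$, and put $v=(g-g')/(2\Delta)$. Starting from a weak block with $\sigma=0$ and contribution $g$, do the following.

1. Set $(y_1,y_2)=(g/L-v,\ v)$. The contribution remains $g$, so this step is free.
2. Set $\sigma=1$. The contribution becomes $(g+g')/2$.
3. Set $(y_1,y_2)=(g'/L+v,\ -v)$. The contribution remains $(g+g')/2$, so this step is free.
4. Set $\sigma=0$. The contribution becomes $g'$.

All values $y_j$ lie in $[-1,1]$. The cycle costs four replacements and restores the design. Define
$$w=\min\{1/16,\ \Delta/\epsilon\}.$$
If a dataset contains $\mathsf{Weak}(0,0,0)$, then $\lceil1/\epsilon\rceil$ cycles shift the argument of $F_x$ by $w$ in either direction. The cost is at most $8/\epsilon$.

**Locating the transition of $F_x$.** The dataset $(\mathsf{Full}(\frac12),\mathsf{Weak}(0,0,0))$ fits $(e_1+e_2)/2$. Action 1 is optimal with gap $1/4$, and it is covered because $1/(2N)\le\gamma^2$. Its probability is thus at least $1-4\alpha>1/2$. In the same way, its probability on $(\mathsf{Weak}(0,0,0),\mathsf{Full}(\frac12))$ is below $1/2$.

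Move from the first dataset to the second one pair at a time, finishing the first block before starting the second. Every dataset on this path contains an intact $\mathsf{Weak}(0,0,0)$. Let $D$ be the last one on which action 1 has probability at least $1/2$, and let $g_0$ be the argument of $F_x$ at $D$. The successor of $D$ is two replacements away and gives action 2 probability above $1/2$. Apply Lemma 1 with $\kappa=10$, once from $D$ and once from its successor:
$$F_x(g_0-w)\ge e^{-10}/4,\qquad1-F_x(g_0+w)\ge e^{-10}/4.\tag{7}$$

**Completing the lower bound.** The datasets $(\mathsf{Full}(\pm w),\mathsf{Full}(0))$ fit $\pm w(e_1+e_2)$ and cover both actions. Their true gaps are $\pm w/2$, and their estimated gaps lie in $[-w,w]$. They share a design, and hence a penalty $P$.

If $-P\ge g_0$, the argument of $F_x$ on the negative instance is at least $g_0-w$. Otherwise, the argument on the positive instance is at most $g_0+w$. In either case, monotonicity and (7) give $\alpha\ge e^{-10}w/8$.

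If $w=1/16$, we are done. Otherwise $\Delta<1/16$, which forces $\bar\mu=\mu$ because $N\ge3$. Then (5) gives, with absolute constants $c',c''>0$,
$$\alpha\ge\frac{c'\sqrt n}{\epsilon\mu^{3/2}}\ge\frac{c''\sqrt n\,\gamma^3}{\epsilon\alpha^3}=\frac{c''\tau}{\alpha^3}.$$

**Bounding the sensitivity.** We turn to the upper bound. Let $1\le\lambda\le n$, and mark by a subscript "$-$" the quantities computed without record $i$. Write $\hat\theta=\Sigma^{-1}b$, and let $\Phi$ be the matrix of logged features. Since $\Phi\Sigma^{-1}\Phi^T\preceq I$, we have $\|\hat\theta\|_\Sigma\le\|r\|\le\sqrt n$. The same holds without record $i$, so $|\phi_i^T\hat\theta_-|\le\sqrt{n/\lambda}$. Moreover,
$$\hat\theta-\hat\theta_-=\Sigma^{-1}\phi_i(r_i-\phi_i^T\hat\theta_-),\qquad\Sigma_-\preceq\Sigma\preceq(1+1/\lambda)\Sigma_-.$$
At every $(x,a)$, these facts give
$$|\bar r|\le\sqrt n\,\Gamma,\qquad|\bar r-\bar r_-|\le\frac{2\sqrt n}{\lambda}\Gamma,\qquad0\le\Gamma_--\Gamma\le\frac{\Gamma}{2\lambda}.\tag{8}$$

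Suppose removing a record changes every score $u(a)$ by at most $S$. A replacement then changes it by at most $2S$. Both the weights $\pi_0e^{u/\eta}$ and their sum change by a factor of at most $e^{2S/\eta}$, so the policy is $(4S/\eta)$-DP. Since $\Gamma\le\lambda^{-1/2}$, policy (1) has pure DP parameter at most
$$\frac{8\sqrt n+2\beta_0}{\eta\lambda^{3/2}}.\tag{9}$$

**Bounding the suboptimality.** The ridge bias at $(x,a)$ is at most $\sqrt\lambda\|\theta^*\|\Gamma\le2\sqrt\lambda\,\Gamma$. The coefficients of the rewards in $\bar r$ have Euclidean norm at most $\Gamma$. By Hoeffding's inequality,
$$|\bar r(x,a)-r^*(x,a)|\le3\sqrt\lambda\,\Gamma(x,a)\quad\text{for all }a,\tag{10}$$
except with probability $\min\{1,2|\mathcal A|e^{-2\lambda}\}$. This probability is at most $\Lambda/\lambda$, because $2|\mathcal A|\le e^\Lambda$. Comparing the KL-regularized optimum for a score $u$ with the point mass at a covered optimal action $a^*$ gives
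$$\mathbb E_{a\sim\pi}u(a)\ge u(a^*)-\eta\Lambda.\tag{11}$$

Now let $\alpha_0=\tau^{1/4}$, so that $\lambda=\alpha_0^2/\gamma^2$. From $\gamma^2\le\tau\le\alpha_0^3$ we get $1\le1/\alpha_0\le\lambda\le n$. The quantity (9) is at most $14\sqrt n/(\eta\lambda^{3/2})=\epsilon$. On the event (10), the score $u=\bar r-3\sqrt\lambda\,\Gamma$ satisfies $u\le r^*$ and $u(a^*)\ge r^*(x,a^*)-6\alpha_0$. Off this event the loss is at most one. Therefore
$$\mathrm{Sub}\le6\alpha_0+14\Lambda\alpha_0+\Lambda\alpha_0\le21\Lambda\alpha_0.\qquad∎$$

### B.1 Proof of Corollary 1

The upper bound is (9). For the lower bound, note that $1\le\mu\le N$. Take the dataset consisting of $\mathsf{Weak}(0,y_2,0)$ for action 1, and change $\sigma$ to 1. The change in the penalty does not depend on $y_2$. By (6), for one of $y_2=\pm1$ the log-odds of the two actions change by at least $\Delta/\eta$.

Under pure DP with parameter $\epsilon'$, two replacements change the log-odds by at most $4\epsilon'$. Thus $\epsilon'\ge\Delta/(4\eta)=\Omega(\sqrt n/(\eta\lambda^{3/2}))$. In all datasets involved, the direction $e_1$ has eigenvalue $\lambda+\mu/2=2\lambda$. ∎

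## C Proof of Theorem 2

**Constructing a simplex of designs.** Let $q=d-2>m$, and index the basis of $\mathbb R^{d-1}$ by $e_0,\dots,e_q$. Put $\nu=(q-m)/(q-1)\in(0,1]$, so that $p=2+\nu$. For a small constant $c_1=c_1(q)\in(0,1)$ chosen below, define
$$h=\lceil1/\epsilon\rceil,\qquad N=\Big\lfloor\frac n{4q}\Big\rfloor,\qquad M=\big\lfloor c_1(\epsilon n)^{\nu/(2+\nu)}\big\rfloor,$$
$$s=\sqrt{Mh/N},\qquad t=\min\{1,\gamma\sqrt{Mh/5}\}.$$
When $\epsilon n$ is large in terms of $q$ and $c_1$, we have $M\ge2$ and $s^2\le16qM/(\epsilon n)\le1$. Consequently,
$$Ms^\nu\le4\sqrt q\,c_1,\qquad t\ge\min\big\{1,\sqrt{c_1/10}\,\sqrt C\,(\epsilon n)^{-1/p}\big\}.\tag{12}$$

Let $\mathcal K$ be the set of $k\in\mathbb Z_{\ge0}^q$ with $\sum_jk_j=M$. For $k\in\mathcal K$ and $y\in[-1,1]^q$, the dataset $D(k,y)$ contains, for each $j\le q$,

- $N$ *weak* pairs $[se_j,y_j]$, and
- $k_jh$ *bridge* pairs $[(e_0-e_j)/2,\,0]$.

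We list all weak pairs first, and then the bridges in increasing order of $j$. There are at most $2(q+1)N\le n$ records before padding. The design depends only on $k$.

Call $k$ and $k'$ *adjacent* if $\|k-k'\|_\infty\le1$, which includes $k'=k$. Passing between adjacent vectors moves each boundary between groups of bridges by at most $qh$ pairs. Hence $D(k,y)$ and $D(k',y)$ differ in at most $2q^2h$ records.

Use the query $z^1=-z^2=te_0$. Give each bridge the coefficient $2t/(Mh)$, and each weak pair of group $j$ the coefficient $k_jt/(MNs)$. The combination equals $te_0$, and the squared coefficients sum to
$$\frac{4t^2}{Mh}+\sum_j\frac{k_j^2}{M^2}\cdot\frac{t^2}{Ns^2}\le\frac{5t^2}{Mh}\le\gamma^2.\tag{13}$$
By (4), both actions are covered for every $k$.

Let $\omega=1/(4q^2)$, and define the box
$$T_k=\Big\{y:\ y_j=s\omega\text{ if }k_j>0,\quad|y_j-s\omega|\le\frac s{2q}\text{ if }k_j=0\Big\}.$$
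For $y\in T_k$, every coordinate of $(\omega,y/s)$ has absolute value at most $5/(8q)$, so this vector has norm below one. Thus $D(k,\pm y)$ fits $\pm(\omega,y/s)$, with true gap $\pm t\omega$.

**Turning invisible directions into a chain.** For fixed $k$, the $m$ statistics of $D(k,y)$ are an affine function of $y$. Let $V_k\subseteq\mathbb R^q$ be the kernel of its linear part. Then $\dim V_k^\perp\le m$, and changing $y$ by an element of $V_k$ is a free step. Define the compact convex set
$$S_k=\operatorname{conv}\bigcup_{k'\text{ adjacent to }k}\{v\in V_{k'}:\|v\|\le1\}.$$

Suppose $y\in S_k\cap T_k$ for some $k$. By Carathéodory's theorem, $y=\sum_{i=0}^qv_i$, where $v_i\in V_{k^i}$, each $k^i$ is adjacent to $k$, and $\sum_i\|v_i\|\le1$.

Start at $D(k,-y)$. For $i=0,\dots,q$, change $k$ to $k^i$, add $2v_i$ in a free step, and change $k^i$ back to $k$. Each intermediate vector has the form $\sum_i\pm v_i$, so it lies in $[-1,1]^q$. The chain ends at $D(k,y)$ and costs at most $4(q+1)q^2h\le16q^3/\epsilon$. Lemma 1 gives
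$$\mathrm{Sub}\ge t\omega e^{-16q^3}/4,$$
and (12) yields the claimed lower bound.

It remains to show that some $S_k$ meets $T_k$. Assume that none does.

**Separating the sets.** For each $k$, strict separation gives a vector $w^k$ with
$$0\le\max_{v\in S_k}\langle w^k,v\rangle<\min_{y\in T_k}\langle w^k,y\rangle=s\omega\sum_jw^k_j-\frac s{2q}\sum_{j:k_j=0}|w^k_j|.$$
In particular $\sum_jw^k_j>0$, and we rescale so that this sum is one. The display then implies
$$w^k_j\le\frac1{2q}\quad\text{whenever }k_j=0.\tag{14}$$
It also implies, for every $k'$ adjacent to $k$,
$$\operatorname{dist}(w^k,V_{k'}^\perp)=\max_{v\in V_{k'},\,\|v\|\le1}\langle w^k,v\rangle\le s.\tag{15}$$

**The separating vectors fill a simplex.** On the simplex $\mathcal P=\{u\in\mathbb R^q_{\ge0}:\sum_ju_j=M\}$, define
$$f_k(u)=\max\{0,1-\|u-k\|_\infty\},\qquad g(u)=\frac{\sum_{k\in\mathcal K}f_k(u)w^k}{\sum_{k\in\mathcal K}f_k(u)}.$$
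The denominator is positive, because the noninteger coordinates of $u$ can be rounded up or down while preserving their sum. Thus $g$ is continuous, and $\sum_jg_j(u)=1$. If $u_j=0$, every $k$ with $f_k(u)>0$ has $k_j=0$, so $g_j(u)\le1/(2q)$ by (14).

We use the KKM lemma (Knaster et al., 1929) in the following form. *If $A_1,\dots,A_q\subseteq\mathcal P$ are closed, and every $u\in\mathcal P$ belongs to $A_j$ for some $j$ with $u_j>0$, then $\bigcap_jA_j\ne\emptyset$.*

Let
$$Q=\Big\{w\in\mathbb R^q:\ \sum_jw_j=1,\ \ w_j\ge\frac1{2q}\text{ for all }j\Big\}.$$
Fix $w\in Q$ and put $A_j=\{u:g_j(u)\ge w_j\}$. Outside the support of $u$ we have $g_j(u)\le w_j$. Both vectors sum to one, so $g_j(u)\ge w_j$ for some $j$ in the support. The KKM lemma gives a point $u$ with $g(u)\ge w$ in every coordinate, and therefore $g(u)=w$. We conclude that $Q\subseteq g(\mathcal P)$.

**Comparing volumes.** Fix $u$, and choose $k$ with $f_k(u)>0$. Every $k'$ with $f_{k'}(u)>0$ satisfies $\|k-k'\|_\infty<2$, so it is adjacent to $k$. By (15) and convexity, $g(u)$ is within distance $s$ of $V_k^\perp$.

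Hence the $s$-neighborhoods of the subspaces $V_k^\perp$ cover $Q$. They also cover $Q'=\{\rho w:0\le\rho\le1,\ w\in Q\}$. This set lies in the unit ball and has a positive volume $v_q$ that depends only on $q$.

Within the unit ball, each neighborhood is contained in a box with $m$ sides of length 2 and $q-m$ sides of length $2s$. Also $|\mathcal K|\le(2M)^{q-1}$. Using (12),
$$v_q\le(2M)^{q-1}\,2^qs^{q-m}=2^{2q-1}(Ms^\nu)^{q-1}\le2^{2q-1}(4\sqrt q\,c_1)^{q-1}.$$
This is false when $c_1$ is small enough in terms of $q$. The lower bound follows.

**Coverage along the chain.** Carry out the replacements one pair at a time. At every moment, at least $Mh-1\ge Mh/2$ bridges are complete pairs. Ignore the incomplete pair, if there is one, and repeat the proofs of (13) and (4) on the remaining records. The bound on the squared coefficients at most doubles. Every design in the chain therefore covers both actions with coefficient $2C$, as claimed in Section 4.4.

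**The upper bound.** Let $\alpha_0=\tau^{1/3}$, so that $\lambda=\alpha_0^2/\gamma^2$. As in Appendix B, $1\le1/\alpha_0\le\lambda\le n$. Consider the score $u=\chi(\Gamma/\gamma)\bar r$.

If $\Gamma\ge2\gamma$, then $\Gamma_-\ge2\gamma$ and $u=u_-=0$. Otherwise, since $\chi$ is 1-Lipschitz with values in $[0,1]$, (8) gives
$$|u-u_-|\le\frac{\Gamma_--\Gamma}{\gamma}|\bar r|+|\bar r-\bar r_-|\le\frac{2\sqrt C}\lambda+\frac{4\sqrt C}\lambda.$$
Policy (2) thus has pure DP parameter at most $24\sqrt C/(\eta\lambda)=\epsilon$.

On the event (10), we have $u\le r^*+6\alpha_0$, because $r^*\ge0$ and $u$ vanishes when $\Gamma\ge2\gamma$. Also $u(a^*)\ge r^*(x,a^*)-3\alpha_0$. By (11),
$$\mathrm{Sub}\le9\alpha_0+24\Lambda\alpha_0+\Lambda\alpha_0\le34\Lambda\alpha_0.\qquad∎$$

## D Proof of Theorem 3

**Constructing the design.** Use three prompts, whose two responses have features $\pm e_1/2$, $\pm e_2/2$ and $\pm(e_1+\gamma e_2)/2$. The design has $N=n-3$ comparisons at the first prompt and three at the second. The query is the third prompt. Both responses are covered, since $G=\operatorname{diag}(N,3)$ and $\frac14(1/N+\gamma^2/3)\le\gamma^2$.

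Put $\ell=\gamma\log2$ and $w=\min\{1/4,\gamma/\epsilon\}$. For $C_0$ large enough, $\ell\ge6/N$ and $w\ge\gamma/4\ge12/\sqrt N$.

Suppose $j$ of the first $N$ labels equal 1, and $u_j=\log(j/(N-j))$ lies in $[-1,1]$. If one of the last three labels equals 1, the unconstrained likelihood maximizer is $(u_j,-\log2)$. If two do, it is $(u_j,\log2)$. Both points lie in $\Theta$. The estimated gaps are therefore $u_j-\ell$ and $u_j+\ell$.

**Bounding the growth of the sampling rule.** Write $F=F_{x,X}$. Label DP gives $F(u_j+\ell)\le e^\epsilon F(u_j-\ell)+\delta$. The sigmoid has slope at least $1/6$ on $[-1,1]$, so every interval $[g,g+\ell]\subseteq[-1,1]$ contains some $u_j$. By monotonicity,
$$F(g+\ell)\le F(u_j+\ell)\le e^\epsilon F(u_j-\ell)+\delta\le e^\epsilon F(g)+\delta.$$
Iterate this $\lceil2w/\ell\rceil\le4/\epsilon$ times, starting from $g=-w$. All intervals stay in $[-1,1]$, since $w+\ell<1$. As in Lemma 1, either $F(w)<1/2$ or $F(-w)\ge e^{-4}/4$.

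**Completing the lower bound.** Take $\theta^*=(\pm w/2,0)$, so that the true gap is $\pm w/2$. By Chebyshev's inequality, $|j/N-\mathsf{sigmoid}(\theta_1^*)|\le1/\sqrt N\le w/12$ with probability at least $3/4$. The slope bound then gives $|u_j-\theta_1^*|\le w/2$, and so $|u_j|\le w$. Independently, the last three labels contain exactly one 1 with probability $3/8$, and exactly two with probability $3/8$.

On the positive instance, the estimated gap is thus at most $w$ with probability at least $9/32$. On the negative instance, it is at least $-w$ with probability at least $9/32$. In either alternative above,
$$\mathrm{Sub}\ge\frac w2\cdot\frac9{32}\cdot\frac{e^{-4}}4.$$

**The upper bound.** We use the strong convexity argument of Zhu et al. (2023). On $\Theta$, the negative log-likelihood $\mathcal L$ satisfies $\nabla^2\mathcal L\succeq c_0G$, where $c_0=\mathsf{sigmoid}'(4)$.

Flipping label $i$ changes $\nabla\mathcal L$ by $\pm\psi_i$. Let $v$ be the difference between the two constrained minimizers. Adding their first-order conditions gives
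$$c_0\|v\|_G^2\le|\psi_i^Tv|\le\|v\|_G.$$
The score of a covered response therefore changes by at most $\gamma/c_0$. The set of covered responses depends only on the design. The restricted policy is thus $\epsilon$-label DP for $\eta=2\gamma/(c_0\epsilon)$. If no response is covered, we sample from $\pi_0$.

The vector $\zeta=\nabla\mathcal L(\theta^*)$ is a combination of the $\psi_i$ with independent centered coefficients of variance at most $1/4$. Hence $\mathbb E\|\zeta\|_{G^+}^2\le d/4$. First-order optimality gives $\|\theta_{MLE}-\theta^*\|_G\le\|\zeta\|_{G^+}/c_0$. Together with (11),
$$\mathrm{Sub}\le2\gamma\,\mathbb E\|\theta_{MLE}-\theta^*\|_G+\eta\Lambda\le\frac{\gamma\sqrt d}{c_0}+\frac{2\Lambda\gamma}{c_0\epsilon}.\qquad∎$$

## E Proof of Proposition 1

**Releasing the loss.** In bandits, let $\mathcal L(\theta)=\frac12\theta^TG\theta-b^T\theta$. A replacement changes $(G,b)$ by at most 3 in Euclidean norm, using the Frobenius norm for $G$. In RLHF, the negative log-likelihood $\mathcal L$ depends on the labels only through $\sum_iy_i\psi_i$, which one label changes by at most 2.

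In either case, add to this statistic noise with density proportional to $\exp(-\epsilon\|\cdot\|/3)$. The release is $\epsilon$-DP (label DP in RLHF) by the triangle inequality. The norm $Z$ of the noise has mean $3/\epsilon$ times the dimension of the statistic, so $\mathbb EZ=O(d^2/\epsilon)$. The resulting loss $\widetilde{\mathcal L}$ satisfies $|\widetilde{\mathcal L}-\mathcal L|\le4Z$ on $\Theta$.

In both settings, $\nabla^2\mathcal L\succeq c_0G$. The vector $\zeta=\nabla\mathcal L(\theta^*)$ lies in the range of $G$, and $\mathbb E\|\zeta\|^2_{G^+}\le d/4$. Therefore, on $\Theta$,
$$\widetilde{\mathcal L}(\theta)-\widetilde{\mathcal L}(\theta^*)\ge\frac{c_0}4\|\theta-\theta^*\|_G^2-Y,\qquad Y=\frac{\|\zeta\|_{G^+}^2}{c_0}+8Z.$$

**Choosing the action.** Following the regularized pessimism of Xie et al. (2021), choose an action that maximizes
$$U(a)=\min_{\theta\in\Theta}\Big\{\theta^T\phi(x,a)+\rho\big(\widetilde{\mathcal L}(\theta)-\widetilde{\mathcal L}(\theta^*)\big)\Big\}.$$
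The term $\widetilde{\mathcal L}(\theta^*)$ does not affect the choice, so the whole policy is a post-processing of the release.

Taking $\theta=\theta^*$ gives $U(a)\le r^*(x,a)$. For a covered optimal action,
$$U(a^*)\ge r^*(x,a^*)+\min_{v\ge0}\Big\{\frac{\rho c_0}4v^2-\gamma v\Big\}-\rho Y=r^*(x,a^*)-\frac{\gamma^2}{\rho c_0}-\rho Y.$$
Hence $\mathrm{Sub}\le\gamma^2/(\rho c_0)+\rho\,\mathbb EY$. The choice $\rho=\gamma\sqrt\epsilon/d$ gives $O(d\gamma/\sqrt\epsilon)$.

For randomized response, replace each label by its debiased private version, which has variance $O(1/\epsilon^2)$. The Hessian is unchanged, $Z=0$, and $\mathbb EY=O(d/\epsilon^2)$. The choice $\rho=\gamma\epsilon/\sqrt d$ gives $O(\gamma\sqrt d/\epsilon)$.

**The lower bound.** Let $h=\lceil1/\epsilon\rceil$. Take one dataset with $h$ pairs $[e_1,1]$ and another with $h$ pairs $[e_1,-1]$. They fit $e_1$ and $-e_1$, and they differ in $2h\le4/\epsilon\le n$ records. Use the query $z^1=-z^2=te_1$ with $t=\min\{1,\gamma\sqrt h\}$. Both actions are covered by (4), and the true gaps are $\pm t$. Lemma 1 gives $\mathrm{Sub}\ge te^{-4}/4$. ∎
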